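# Deriving a Sparse Approximation of a Gaussian Belief Network of Small Treewidth Relative to Any Target Ordering

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies an approximate form of the reordering problem: *Given a Gaussian belief network (BN) on $n$ nodes and a target ordering, how many arcs does a BN consistent with that ordering need in order to match the original precision matrix within a factor $1\pm\varepsilon$ in every direction?* The exact minimal I-map can be complete even for a tree. We prove that if the BN has treewidth $w$ and condition number $\kappa$, then
$$n\,w\ln(2\kappa)\,\exp\!\big(O(\sqrt{\varepsilon^{-1}\ln n})\big)$$
arcs suffice, whatever the coefficients and the ordering. For $w\ge2$, $\kappa\ge n^{16}$ and $\varepsilon\le1/16$, we prove a worst-case lower bound of $\Omega(n\min\{n,\,2^{1/(16\varepsilon)}w\ln\kappa\})$. In this range the worst case is thus determined up to a factor $n^{o(1)}$ whenever $\varepsilon\ln n\to\infty$. If $w\ln\kappa=n^{o(1)}$, that condition is exactly the threshold for almost-linear size. The sparse BN cannot in general stay close to the equations of the minimal I-map. We obtain it from a quantitative, finite-dimensional counterpart of the similarity theorem for nest algebras.

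## 1 INTRODUCTION AND MOTIVATION

Matzkevich and Abramson [12] studied how to reconfigure a BN so that its arcs follow a given ordering. They wanted to fuse the networks of several experts, and they wanted the result to be sparse. They proposed sequences of arc reversals for reaching the minimal I-map relative to the ordering. Peña [14] later showed that those methods needed a correction, and supplied it.

No choice of reversals helps when the minimal I-map is itself dense, and an example in [12] shows that this happens already for trees. The numbers in a BN, however, are rarely known exactly. This suggests two questions:

- If a small error is tolerated, can a BN of small treewidth be kept sparse under *every* target ordering?
- How small can that error be?

We answer both for Gaussian BN's [16]. The measure of error is a demanding one: the new precision matrix must lie between $1-\varepsilon$ and $1+\varepsilon$ times the old one, as quadratic forms. This controls the variance of every linear combination of the variables, given any set of observed variables.

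Theorem 4 shows that $n\,w\ln(2\kappa)\exp(O(\sqrt{\varepsilon^{-1}\ln n}))$ arcs suffice for treewidth $w$ and condition number $\kappa$. For fixed $w$ and $\varepsilon$ and polynomial $\kappa$, this is $n^{1+o(1)}$. Theorem 5 gives the lower bound in the abstract, for $w\ge2$, $\kappa\ge n^{16}$ and $\varepsilon\le1/16$. It shows that the factors $w$ and $\ln\kappa$ are both needed, and that the dependence on $1/\varepsilon$ must be exponential until the size becomes quadratic. The last statement holds even for polytrees with at most two parents per node.

In matrix terms, these are results on approximate Cholesky factorization in a prescribed elimination order. The closest earlier guarantees that we know of leave the order to the algorithm. Lee, Peng and Spielman [10] obtain linear-size factors of diagonally dominant matrices in an order that they construct. Kyng and Sachdeva [8] obtain nearly linear factors of Laplacians in a random order. Schäfer, Katzfuss and Owhadi [15] analyze Vecchia's approximation [18] for elliptic covariance kernels in a coarse-to-fine order. Our order is arbitrary, and we assume no sign pattern or dominance. We know of no earlier subquadratic bound for this problem, even for polytrees.

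The main tool has an infinite-dimensional ancestor. Larson [9], building on Andersen [1], showed that operators arbitrarily close to unitary can carry one continuous chain of subspaces onto another that is not unitarily equivalent to it. Claim 2 is a finite counterpart with explicit bounds, and we prove it directly. Its ingredients include causal interpolation [7] and online row sampling [2]. The outer recursion follows nested dissection [5] and the multifrontal method [3].

## 2 ILLUSTRATIONS

Consider independent inputs $x_1,\dots,x_m$ whose total is accumulated along a chain, $s_i=s_{i-1}+x_i$. (Ignore for now the tiny noise that makes this model nondegenerate.) The total is measured $m$ times, as $y_j=s_m+\zeta_j$, with independent standard noises $\zeta_j$. This BN is a polytree. Let the target ordering list the $x$'s, then the $y$'s, then the $s$'s. In the minimal I-map, every $y_j$ has all $m$ inputs as parents.

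Now choose a lower triangular matrix $T$, and declare $T\zeta$, rather than $\zeta$, to be standard noise. The new model is accurate when $T$ is nearly orthogonal. Its $j$th equation involves the inputs only when the $j$th row sum of $T$ is nonzero. So we want a nearly orthogonal triangular $T$ for which $T\mathbf 1$ has few nonzero entries.

The obvious attempt predicts each $y_j$, $j\ge2$, by the average of the earlier measurements. It gives $T\mathbf 1=(1,0,\dots,0)^\top$. It also makes the variance of the average of the $\zeta_j$ at least $1$, when it should be $1/m$. Nor can $T$ be close to the identity, since $T\mathbf 1$ would then be close to $\mathbf 1$.

An orthogonal triangular matrix must be diagonal. A *nearly* orthogonal one, however, can turn a vector through a right angle. We use such a turn to move all the weight of $\mathbf 1$ onto a few coordinates.

## 3 PRELIMINARIES

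Number the nodes $V=\{1,\dots,n\}$ according to the target ordering. Let $X$ be a centered Gaussian vector with positive definite precision matrix $K$. (Nonzero means are simply copied.)

A Gaussian BN consistent with the ordering is a lower triangular matrix $U$, with positive diagonal, such that $UX$ is standard Gaussian. It has an arc $u\to v$ when $u<v$ and $U_{vu}\ne0$. There is exactly one such $U$ with $U^\top U=K$, and its DAG is the minimal I-map of the distribution relative to the ordering. A leading principal block of $U$ describes the marginal on the corresponding initial nodes.

We write $\preceq$ for the positive semidefinite order, $\|\cdot\|$ for the Euclidean or operator norm, and $\|\cdot\|_F$ for the Frobenius norm.

**Definition 1:** *An $\varepsilon$-reordering of $K$ is a lower triangular $\tilde U$, with positive diagonal, such that*
$$(1-\varepsilon)K\preceq\tilde U^\top\tilde U\preceq(1+\varepsilon)K.$$

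The new covariance then lies between $1/(1+\varepsilon)$ and $1/(1-\varepsilon)$ times the old one. The same holds for all marginal covariances, and for all conditional variances, since these are minima of the covariance form. The DAG of $\tilde U$ is the minimal I-map of this nearby distribution. It need not be an I-map of the original one.

**Definition 2:** *The graph of $K$ joins $u\ne v$ when $K_{uv}\neq0$. The treewidth of the model is the treewidth of this graph, and its condition number is $\lambda_{\max}(K)/\lambda_{\min}(K)$.*

The graph of $K$ is contained in the moral graph of any BN for $X$. We use three published results.

**Theorem 1** [13]: *If $C$ is a square matrix with $\|C\|\le1$, and $f$ is analytic near the closed unit disc, then $\|f(C)\|\le\max_{|z|\le1}|f(z)|$.*

**Theorem 2** [17]: *Let $Z_i$ be independent symmetric $r\times r$ random matrices with mean zero, $\|Z_i\|\le a$ and $\|\sum\mathbb E Z_i^2\|\le v$. Then*
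$$\Pr\Big(\big\|\textstyle\sum Z_i\big\|\ge\gamma\Big)\le2r\exp\big(-\gamma^2/(2v+2a\gamma/3)\big).$$

**Theorem 3** [6]: *There is a constant $c_0\in(0,1]$ such that every $\mathbb R^m$ has a subspace of dimension $\lfloor m/2\rfloor$ on which $\|z\|_1\ge c_0\sqrt m\,\|z\|$.*

For a matrix $Z$, let $z_t$ denote its $t$th row and $Z_{[t]}$ its first $t$ rows. Put $\Gamma_t(Z)=Z_{[t]}^\top Z_{[t]}$ and $\Gamma_0(Z)=0$.

## 4 DERIVING SPARSE DAG'S

The construction consists of three procedures. The first finds a triangular contraction that approximately maps one $N\times d$ matrix $Y$ to another, $Z$. It is given tolerances $0=E_0\preceq E_1\preceq\dots\preceq E_N$, and it requires
$$\Delta_t:=\Gamma_t(Y)+E_t-\Gamma_t(Z)\succeq0\quad\text{for all }t.$$

**INTERPOLATE**$(Y,Z,(E_t)_{t\ge1})$

1. For each $t$, put $D_t=(E_t-E_{t-1})^{1/2}$. Let $O_t:\mathbb R^{2d+1}\to\mathbb R^{d+1}$ be the linear map that sends
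$$(\Delta_{t-1}^{1/2}c,\;y_tc,\;D_tc)\ \mapsto\ (\Delta_t^{1/2}c,\;z_tc)\qquad(c\in\mathbb R^d)$$
and vanishes on the orthogonal complement of these vectors.
2. Return the matrix of the map $a\mapsto a'$ on $\mathbb R^N$ defined by $h_0=0$ and $(h_t,a'_t)=O_t(h_{t-1},a_t,0)$.

The second procedure moves an $N\times r$ matrix $F$ onto a few rows. Let $J=\begin{pmatrix}0&-I_r\\ I_r&0\end{pmatrix}$.

**CONCENTRATE**$(F,\delta,\tau)$, for $0<\delta<1$ and $\tau>0$

1. Set
$$\rho=\tanh(\pi/\delta),\qquad \gamma=(\delta/6)^2e^{-8\pi/\delta},\qquad s=3\gamma^{-2}\ln(16Nr),$$
$$\Phi_t=\tau^2I+\Gamma_t(F),\qquad \Psi_t=\mathrm{diag}(\Phi_t,\Phi_t),\qquad p_t=s\,f_t\Phi_t^{-1}f_t^\top.$$
Call row $t$ *light* if $p_t\le1$, and *heavy* otherwise. Let $\Pi$ be the diagonal projection onto the light rows, and put $F'=\Pi F$.
2. Independently for each light $t$, let $\xi_t$ equal $\pm p_t^{-1/2}$ with probability $p_t/2$ each, and $0$ otherwise. Put $\xi_t=0$ for heavy $t$. Let $G'$ have rows $\xi_tf_t$, and put $Y=[F',G']$, so that $YJ=[G',-F']$.
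   **Repeat until** $G'$ has at most $2\sum_tp_t$ nonzero rows and $\Gamma_t(YJ)\preceq\Gamma_t(Y)+3\gamma\Psi_t$ for all $t$.
3. Set $C=\Pi\cdot\textbf{INTERPOLATE}(Y,YJ,(3\gamma\Psi_t))\cdot\Pi$.
4. Set $T_0=\exp\big(\tfrac\delta2\arctan(\rho C)\big)$.
5. Set $C'=\textbf{INTERPOLATE}\big(F,\tfrac2\delta(G'-T_0F'),(\tau^2I)\big)$.
6. Return $T=T_0+\tfrac\delta2C'$ and $G=G'+F-F'$.

Step 4 is the essential one. The matrix $C$ already turns $F'$ approximately into the sparse matrix $G'$, but it may annihilate other vectors. Step 4 applies a function that maps the unit disc into a thin annulus around the unit circle. This keeps the turn and makes the matrix nearly orthogonal.

The third procedure works on a tree of clusters. Assume $\varepsilon\ln n\ge1$, scale $K$ so that $I\preceq K\preceq\kappa I$, and set
$$L=\lceil\sqrt{\varepsilon\ln n}\,\rceil,\qquad b=\lceil n^{1/L}\rceil,\qquad\delta=\varepsilon/(9L),\qquad\tau=\delta/\sqrt n.$$

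**CONSTRUCTING THE CLUSTERS**

The only cluster of level $L$ is $V$. A cluster $P$ of level $j$ has at most $b^j$ nodes. If $j=1$, its *separator* is $S(P)=P$. Otherwise, put $q=b^{j-1}$ and proceed as follows.

1. Root a tree decomposition of width at most $w$ of the graph induced on $P$.
2. While more than $q$ nodes remain, find a lowest bag whose subtree contains more than $q$ remaining nodes. Add the bag's remaining nodes to $S(P)$, and discard all nodes of that subtree.
3. The components of $P\setminus S(P)$ now have at most $q$ nodes each. Merge them into groups of at most $q$ nodes until no two groups can be merged. These groups are the children of $P$.

Step 2 runs at most $b$ times, so $|S(P)|\le(w+1)b$. Any two children together have more than $q$ nodes, so there are at most $2b+1\le3b$ children. Let $\partial P$ be the union of the separators of the proper ancestors of $P$. It contains all outside neighbors of $P$, and $|\partial P|\le(w+1)bL$.

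The procedure maintains a matrix $W$ with rows and columns indexed by $V$. Once a cluster $P$ has been processed, its rows have the form
$$(Wx)_P=B_Px_P-G_Px_{\partial P},\qquad B_P\text{ lower triangular.}\tag{1}$$
Here and below, triangularity refers to the target ordering.

**REORDER**

1. List the separators level by level, starting at level $L$. Let $R$ be the exact Gaussian BN for this auxiliary ordering, so that $R^\top R=K$. Initialize $W=R$.
2. **For** $j=1,\dots,L$ and each cluster $P$ of level $j$:
   - (a) Let the *active set* $A(P)$ consist of $S(P)$ and, for each child $Q$, the indices of the nonzero rows of $G_Q$. Put $y_v=x_v$ for $v\in S(P)$, and $y_v=(B_Qx_Q)_v$ for $v$ in a child $Q$.
   - (b) Write $(Wx)_{A(P)}=O\,(My_{A(P)}-Fx_{\partial P})$, with $O$ orthogonal and $M$ lower triangular.
   - (c) Compute $(T,G)=\textbf{CONCENTRATE}(F,\delta,\tau)$. If $F$ is empty, use $T=I$ and $G=F$.
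   - (d) Replace the active rows by $TMy_{A(P)}-Gx_{\partial P}$.
3. Change the signs of rows to make the diagonal positive, and return $W$.

## 5 PROOF OF CORRECTNESS

We prove one claim for each procedure.

**Claim 1:** ***INTERPOLATE*** *returns a lower triangular $C$ with $\|C\|\le1$ and $\Gamma_t(Z-CY)\preceq E_t$ for all $t$.*

**Proof:** We have $\Delta_{t-1}+y_t^\top y_t+D_t^2=\Delta_t+z_t^\top z_t$. The two vectors in Step 1 therefore have the same length for every $c$. So $O_t$ is well defined and $\|O_t\|\le1$.

Run the recursion with additional inputs $e_t\in\mathbb R^d$, as $(h_t,a'_t)=O_t(h_{t-1},a_t,e_t)$. By linearity, $a'=Ca+C^\circ e$ for some matrix $C^\circ$. The output $a'_t$ depends only on inputs up to time $t$, so $C$ is lower triangular. Summing the norm inequalities for the maps $O_i$ gives
$$\sum_{i\le t}(a'_i)^2\le\sum_{i\le t}\big(a_i^2+\|e_i\|^2\big).\tag{2}$$
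Taking $e=0$ shows that $\|C\|\le1$.

Now take $a=Yc$ and $e_t=D_tc$. Induction gives $h_t=\Delta_t^{1/2}c$ and $a'=Zc$, so $(Z-CY)c=C^\circ e$. Apply (2) to this $e$ and to $a=0$. The first $t$ entries of $C^\circ e$ have squared length at most $\sum_{i\le t}\|D_ic\|^2=c^\top E_tc$. ∎

**Claim 2:** ***CONCENTRATE*** *returns a lower triangular $T$ whose singular values lie in $[1-\delta,1+\delta]$, and a matrix $G$ with $\|TF-G\|\le\tau$. The number of nonzero rows of $G$ is at most*
$$9e^{60/\delta}\,r\ln(16Nr)\ln\big(1+\|F\|^2/\tau^2\big).$$
*Each trial in Step 2 succeeds with probability at least $1/4$.*

**Proof:** *Counting rows.* Since $\det\Phi_{t-1}=(1-p_t/s)\det\Phi_t$,
$$\sum_tp_t\le s\ln\frac{\det\Phi_N}{\det\Phi_0}\le s\,r\ln\big(1+\|F\|^2/\tau^2\big).$$
There are at most $\sum p_t$ heavy rows, so $G$ has at most $3\sum p_t$ nonzero rows. The stated bound follows from $\gamma^{-2}=(6/\delta)^4e^{16\pi/\delta}\le e^{60/\delta}$.

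*Step 2.* Fix $t$. For the light nonzero rows $i\le t$, put $u_i=\Phi_t^{-1/2}f_i^\top$. Then $\|u_i\|^2\le p_i/s\le1/s$ and $\sum u_iu_i^\top\preceq I$. Consider
$$\Sigma_1=\sum_i(\xi_i^2-1)u_iu_i^\top,\qquad\Sigma_2=\sum_i\xi_iu_iu_i^\top.$$
Both coefficients, $\xi_i^2-1$ and $\xi_i$, have mean zero, absolute value at most $1/p_i$, and second moment at most $1/p_i$. Theorem 2 thus applies to both sums with $a=v=1/s$. Each sum has norm above $\gamma$ with probability at most $2r\exp(-3s\gamma^2/8)\le1/(8N)$.

With probability at least $3/4$, all $2N$ sums have norm at most $\gamma$. In that event
$$\Psi_t^{-1/2}\big(\Gamma_t(YJ)-\Gamma_t(Y)\big)\Psi_t^{-1/2}=\begin{pmatrix}\Sigma_1&-2\Sigma_2\\-2\Sigma_2&-\Sigma_1\end{pmatrix}\preceq3\gamma I$$
for every $t$. By Markov's inequality, the test on the number of rows fails with probability at most $1/2$.

*Step 3.* For $N\times2r$ matrices define the norm
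$$|Z|_*=\max_t\big\|Z_{[t]}\Psi_t^{-1/2}\big\|.$$
Left multiplication by a lower triangular contraction does not increase this norm. Right multiplication by $J$ preserves it, because $J$ is orthogonal and commutes with each $\Psi_t$. Claim 1 and the identity $\Pi Y=Y$ give $|YJ-CY|_*\le\sqrt{3\gamma}$. For $k\ge1$,
$$YJ^k-C^kY=\sum_{i=0}^{k-1}C^i(YJ-CY)J^{k-1-i},$$
and hence
$$|YJ^k-C^kY|_*\le k\sqrt{3\gamma}.\tag{3}$$

*Step 4.* Write $\psi(z)=\exp(\frac\delta2\arctan z)=\sum_ka_kz^k$. The coefficients are real and $a_0=1$. On the open unit disc, $|\mathrm{Re}\arctan z|<\pi/4$. Therefore
$$1-0.49\delta\le e^{-\pi\delta/8}\le|\psi(z)|\le e^{\pi\delta/8}\le1+0.49\delta.$$
The matrix $T_0=\psi(\rho C)$ is real and lower triangular. Theorem 1, applied to $\psi(\rho z)$ and to $1/\psi(\rho z)$, places its singular values within $0.49\delta$ of $1$.

Since $J^2=-I$, we have $\arctan(\rho J)=\mathrm{artanh}(\rho)J=(\pi/\delta)J$. It follows that
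$$\psi(\rho J)=\exp(\pi J/2)=J.$$
Cauchy's estimate gives $|a_k|\le3/2$, and $1-\rho\ge e^{-2\pi/\delta}$. So (3) yields
$$|YJ-T_0Y|_*\le\tfrac32\sqrt{3\gamma}\sum_kk\rho^k\le\tfrac32\sqrt{3\gamma}\,e^{4\pi/\delta}=\tfrac{\sqrt3}4\delta<\tfrac\delta2.\tag{4}$$

*Steps 5 and 6.* The first $r$ columns of (4) give
$$\Gamma_t\big(\tfrac2\delta(G'-T_0F')\big)\preceq\Phi_t=\Gamma_t(F)+\tau^2I.$$
The call in Step 5 is therefore legitimate. By Claim 1, $\|C'\|\le1$ and
$$\big\|\tfrac\delta2C'F-(G'-T_0F')\big\|\le\delta\tau/2\le\tau.$$
Finally, $C(F-F')=0$ implies $T_0(F-F')=F-F'$. So the matrix inside the last norm is exactly $TF-G$. The singular values of $T$ differ from those of $T_0$ by at most $\delta/2$. ∎

**Claim 3:** ***REORDER*** *is well defined. Put*
$$k=9e^{60/\delta}(w+1)bL\,\ln(16n^2)\ln(1+4\kappa/\tau^2).$$
*After level $j$ has been processed, the current matrix $W_j$ satisfies:*

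1. *Every cluster $P$ of level $j$ obeys (1), and $G_P$ has at most $k$ nonzero rows. The rows outside these clusters are still those of $R$.*
2. *$\big|\,\|W_jx\|-\|Rx\|\,\big|\le3j\delta\|Rx\|$ for all $x$.*

**Proof:** First consider row $v\in S(P)$ of $R$. In the auxiliary ordering, the predecessors of $v$ include all of $\partial P$ and none of $P\setminus S(P)$. Given $X_{\partial P}$, the vector $X_P$ is independent of the other variables. This row therefore involves only $S(P)\cup\partial P$.

We use induction on $j$, starting from $W_0=R$. Let $P$ have level $j$. An active row $v$ in a child $Q$ equals $y_v-(G_Qx_{\partial Q})_v$, where $\partial Q=S(P)\cup\partial P$. So every active row is a linear function of $y_{A(P)}$ and $x_{\partial P}$. The coefficient matrix of $y_{A(P)}$ is square, and any square matrix is an orthogonal matrix times a lower triangular one. This justifies Step (b).

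Each $y_v$ depends only on variables $x_u$ with $u\in P$ and $u\le v$, and $TM$ is lower triangular. An inactive row $v\in P$ equals $y_v$. Hence (1) holds after Step (d), with $G_P$ equal to $G$ padded by zero rows.

The matrix $-OF$ is a submatrix of $W_{j-1}$. By induction, $\|F\|\le2\|R\|\le2\sqrt\kappa$. Claim 2 now bounds the number of nonzero rows of $G_P$ by $k$.

For the second statement, the new active rows of $P$ are
$$TO^\top(W_{j-1}x)_{A(P)}+(TF-G)x_{\partial P}.$$
There are at most $n$ clusters at this level, and their active sets are disjoint. Also $\|x\|\le\|Rx\|$. Thus
$$\big|\,\|W_jx\|-\|W_{j-1}x\|\,\big|\le\delta\|W_{j-1}x\|+\tau\sqrt n\,\|x\|\le3\delta\|Rx\|.\qquad∎$$

These claims give the main theorem.

**Theorem 4:** *There is an absolute constant $c_1$ with the following property. Let $n\ge2$, $w\ge1$ and $0<\varepsilon<1$. Every Gaussian model on $n$ nodes, with treewidth at most $w$ and condition number at most $\kappa$, has relative to every target ordering an $\varepsilon$-reordering with at most*
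$$n\,w\ln(2\kappa)\,\exp\big(c_1\sqrt{\varepsilon^{-1}\ln n}\big)$$
*arcs.*

**Proof:** Put $h=\sqrt{\varepsilon^{-1}\ln n}$. If $\varepsilon\ln n<1$, then $e^h>n$ and the exact minimal I-map meets the bound. Otherwise, run **REORDER**.

Since $\partial V$ is empty, $W_L$ is lower triangular. By Claim 3, $\|W_Lx\|$ is within a factor $1\pm\varepsilon/3$ of $\|Rx\|$. Hence $(1-\varepsilon)K\preceq W_L^\top W_L\preceq(1+\varepsilon)K$. In particular the diagonal of $W_L$ has no zeros, and the output is an $\varepsilon$-reordering.

Every row is active in some cluster. If $P$ is the last cluster in which row $v$ is active, then either $P=V$ or row $v$ of $G_P$ is zero. In both cases the final row is supported in $P$. The clusters of each level are disjoint, so the number of arcs is at most
$$\sum_P|P|\,|A(P)|\le Ln\big((w+1)b+3bk\big).$$
Here $1\le h\le\ln n\le h^2$, $L\le L/\varepsilon\le2h$, and $b\le2e^h$. Therefore $k\le w\ln(2\kappa)e^{O(h)}$, and the bound follows. ∎

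**Corollary 1:** *Fix $\varepsilon$, and suppose that condition numbers are polynomial in $n$. For every target ordering:*

1. *Any $\ell$ Gaussian BN's of bounded treewidth on the same $n$ nodes have $\varepsilon$-reorderings contained in one DAG with at most $\ell\,n^{1+o(1)}$ arcs.*
2. *Every marginal of an $n$-node Gaussian BN of bounded treewidth has an $\varepsilon$-reordering with at most $n^{1+o(1)}$ arcs.*
3. *If the graph of $K$ is planar, $n^{3/2+o(1)}$ arcs suffice.*

**Proof:** For the first statement, take the union of the DAG's. For the second, place the hidden variables last and keep the leading block. For the third, planar graphs have treewidth $O(\sqrt n)$ [11]. ∎

Given a tree decomposition, the construction takes an expected polynomial number of real arithmetic operations and square roots. The symmetric square roots in **INTERPOLATE** may be replaced by Cholesky factors. The power series for $T_0$ may be truncated at error $\delta/100$, because $|Y|_*\le2$ and both (4) and the singular value estimate leave that much room. This takes $e^{O(1/\delta)}\le n^{O(1)}$ terms. All other steps are standard linear algebra.

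## 6 THE LIMITS OF SPARSITY

The lower bound rests on the logarithmic stability of Cholesky factors, which is known [4]. We prove the block form that we need.

**Claim 4:** *Let $T$ be lower triangular, with $\|T^\top T-I\|\le\eta\le1/2$. Let $T'$ be its principal submatrix on an interval of indices. Then the squared singular values of $T'$ lie in $[1-\eta,1+\eta]$. If the interval is divided into at most $2^d$ consecutive blocks, the part of $T'$ outside the diagonal blocks has norm at most $2\eta d$.*

**Proof:** The inverse of $T'$ is the corresponding submatrix of $T^{-1}$. This proves the first statement. If $T'=\begin{pmatrix}T_1&0\\T_2&T_3\end{pmatrix}$, then $T_3^\top T_2$ is a block of $T'^\top T'-I$. Hence $\|T_2\|\le\eta/\sqrt{1-\eta}\le2\eta$. Split the list of blocks in half, and apply induction on $d$ to $T_1$ and $T_3$, whose contributions form a direct sum. ∎

**Theorem 5:** *There is an absolute constant $c_2>0$ with the following property. Let $n$ be sufficiently large, $w\ge2$, $\kappa\ge n^{16}$ and $0<\varepsilon\le1/16$. There are a Gaussian BN on $n$ nodes, with treewidth at most $w$ and condition number at most $\kappa$, and a target ordering, for which every $\varepsilon$-reordering has at least*
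$$c_2\,n\min\{n,\ 2^{1/(16\varepsilon)}\,w\ln\kappa\}$$
*arcs. For $w=2$, the BN is a polytree with at most two parents per node, apart from isolated nodes.*

**Proof:** *Parameters.* Let $r=\min\{\lfloor(w+1)/3\rfloor,\lfloor n/6\rfloor\}$. Let $m$ be the largest multiple of $r$ not exceeding $n/3$, so that $m\ge\max\{2r,n/6\}$. Put $g=m/r$ and $\Lambda=\min\{\lfloor\frac18\log_2\kappa\rfloor,g\}$. Let $d\ge0$ be the largest integer with
$$r\Lambda2^d\le m\qquad\text{and}\qquad(d+1)\varepsilon\le1/16.$$
These choices give
$$r\Lambda2^d=\Omega\big(\min\{n,\ 2^{1/(16\varepsilon)}w\ln\kappa\}\big).\tag{5}$$

*The network.* Let $H$ be an $r\times m$ matrix with orthonormal rows in the subspace of Theorem 3. Split its columns into $g$ square blocks $H^{(i)}$. Let $F$ be a stack of $\Lambda$ *epochs*, where epoch $e=1,\dots,\Lambda$ consists of $2^d$ copies of $\beta_eI_r$, with $\beta_e=2^{e+3}/c_0$. Put $\sigma=1/(n\|F\|)$.

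Let $x\in\mathbb R^m$ be standard Gaussian, split into $g$ blocks of size $r$. Starting from $s^{(0)}=0$, define
$$s^{(i)}=s^{(i-1)}+H^{(i)}x^{(i)}+\sigma\nu^{(i)},\qquad y=Fs^{(g)}+\nu,$$
with independent standard noises. Add isolated standard variables to reach $n$ nodes. The target ordering lists $x$, then $y$, then the rest.

The bags $\{s^{(i-1)},s^{(i)},x^{(i)}\}$ form a path, and each $y$-node has one parent. So the treewidth is at most $3r-1\le w$. For $r=1$ the BN is a polytree as stated.

The matrix taking the variables to their standard noises has entries of size at most $n^{3/2}\beta_\Lambda$. Its inverse has entries of size at most $\beta_\Lambda$. For large $n$, the condition number is therefore at most
$$n^7\beta_\Lambda^4\le n^816^\Lambda\le\kappa.$$

*A nearly orthogonal matrix.* Put $\zeta=y-FHx$. The covariance of $(x,\zeta)$ is $\mathrm{diag}(I,\ I+g\sigma^2FF^\top)$, which lies between $I$ and $(1+1/n)I$.

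Take any $\varepsilon$-reordering, and express its rows for $x$ and $y$ in the coordinates $(x,\zeta)$. This gives a lower triangular matrix $T$ with
$$\|T^\top T-I\|\le\eta:=\varepsilon+1/n.$$
Since $d\le\log_2n$, we have $(d+1)\eta\le1/8$ for large $n$. Put $Z=T_{yy}F$. In the original coordinates, the row of a $y$-node $v$ has coefficient vector $T_{vx}-z_vH$ on $x$.

*Few parents force a short row of $Z$.* Suppose that $v$, in epoch $e$, has at most $c_0^2m/4$ parents in $x$. These coordinates contribute at most $\frac{c_0}2\sqrt m\,\|z_v\|$ to $\|z_vH\|_1$. By Theorem 3, the other coordinates of $z_vH$ have Euclidean length at least $\frac{c_0}2\|z_v\|$. On those coordinates $z_vH$ agrees with $T_{vx}$, whose length is at most $2$. Hence
$$\|z_v\|\le4/c_0\le\beta_e/4.\tag{6}$$

*Most rows of $Z$ are long.* Write the rows of $Z$ in epoch $e$ as a main term plus an error. The main term is $\beta_e$ times the stack of that epoch's $r\times r$ diagonal blocks of $T$. By Claim 4, each of its rows has length at least $3\beta_e/4$.

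Epoch $e$ of $F$ has Frobenius norm $\beta_e\sqrt{r2^d}$, and all earlier epochs together have no more. Apply Claim 4 once within the epoch, and once between it and the earlier epochs. The error has Frobenius norm at most
$$2\eta(d+1)\beta_e\sqrt{r2^d}\le\tfrac14\beta_e\sqrt{r2^d}.$$
A row satisfying (6) has an error of length at least $\beta_e/2$. So at most a quarter of the rows in each epoch satisfy (6).

The number of arcs is thus at least $\frac34r\Lambda2^d\cdot c_0^2m/4$, and (5) completes the proof. ∎

Let $\mathcal A(n,w,\kappa,\varepsilon)$ be the number of arcs needed for an $\varepsilon$-reordering in the worst case over all orderings and all $n$-node models of treewidth at most $w$ and condition number at most $\kappa$.

**Corollary 2:** *Let $w\ge2$, $\kappa\ge n^{16}$ and $0<\varepsilon\le1/16$ depend on $n$.*

1. *If $\varepsilon\ln n\to\infty$, then $\mathcal A=n^{1+o(1)}\min\{n,w\ln\kappa\}$.*
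2. *If $w\ln\kappa=n^{o(1)}$, then $\mathcal A=n^{1+o(1)}$ if and only if $\varepsilon\ln n\to\infty$.*

**Proof:** If $\varepsilon\ln n\to\infty$, the exponential factor in Theorem 4 is $n^{o(1)}$. Combine this with the trivial bound $n^2$ and with Theorem 5. Otherwise $\varepsilon=O(1/\ln n)$ along a subsequence, and there Theorem 5 gives $\mathcal A\ge n^{1+\Omega(1)}$. ∎

One might hope to find a sparse reordering by dropping or sampling coefficients of the exact BN $U$ while keeping the noise terms nearly unchanged. The same example rules this out.

**Corollary 3:** *For large $n$ there are a polytree (with isolated nodes) of condition number at most $n^{16}$ and a target ordering for which every lower triangular $\tilde U$ with $\|\tilde UU^{-1}-I\|\le1/8$ has $\Omega(n^2)$ arcs.*

**Proof:** Use the network above with $r=\Lambda=1$ and $m/2<2^d\le m$. Let $T$ and $T_*$ be the matrices obtained from $\tilde U$ and $U$ in the coordinates $(x,\zeta)$. The diagonal of $T_*$ is positive, so Claim 4 with $\eta=1/n$ gives $\|T_*-I\|=O(n^{-1}\ln n)$.

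Since $TT_*^{-1}$ is a leading block of $\tilde UU^{-1}$, we have $\|T-I\|\le1/4$ for large $n$. Hence $\|Z-F\|_F\le\frac14\beta_1\sqrt{2^d}$. As before, at most a quarter of the rows satisfy (6), and each of the others has $\Omega(n)$ parents. ∎

## 7 SUMMARY

This paper considered the following problem:

- How many arcs does an accurate reordering of a Gaussian BN need when the ordering is imposed from outside?

For $w\ge2$, $\kappa\ge n^{16}$, $\varepsilon\le1/16$ and $\varepsilon\ln n\to\infty$, the worst-case answer is $n^{1+o(1)}\min\{n,w\ln\kappa\}$. Once $\varepsilon\le1/(16\log_2n)$, even polytrees can need quadratically many arcs. The proofs also give a general lesson:

- Approximating the distribution can be far cheaper than approximating the equations of its minimal I-map. For a polytree and a fixed small error, the first can take $n^{1+o(1)}$ arcs while the second takes $\Omega(n^2)$.

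The results concern Gaussian networks only, and the constants in Theorem 4 are too large for direct practical use. We have not determined whether, for fixed $\varepsilon$, the factor $n^{o(1)}$ can be replaced by a power of $\ln n$.

## References

[1] N. T. Andersen. Compact perturbations of reflexive algebras. *Journal of Functional Analysis*, 38:366–400, 1980.

[2] M. B. Cohen, C. Musco, and J. Pachocki. Online row sampling. In *Proceedings of APPROX/RANDOM*, 2016.

[3] I. S. Duff and J. K. Reid. The multifrontal solution of indefinite sparse symmetric linear equations. *ACM Transactions on Mathematical Software*, 9:302–325, 1983.

[4] A. Edelman and W. F. Mascarenhas. On Parlett's matrix norm inequality for the Cholesky decomposition. *Numerical Linear Algebra with Applications*, 2:243–250, 1995.

[5] A. George. Nested dissection of a regular finite element mesh. *SIAM Journal on Numerical Analysis*, 10:345–363, 1973.

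[6] B. S. Kashin. Diameters of some finite-dimensional sets and classes of smooth functions. *Izv. Akad. Nauk SSSR Ser. Mat.*, 41:334–351, 1977.

[7] E. G. Katsoulis, R. L. Moore, and T. T. Trent. Interpolation in nest algebras and applications to operator corona theorems. *Journal of Operator Theory*, 29:115–123, 1993.

[8] R. Kyng and S. Sachdeva. Approximate Gaussian elimination for Laplacians: fast, sparse, and simple. In *Proceedings of FOCS*, 2016. arXiv:1605.02353.

[9] D. R. Larson. Nest algebras and similarity transformations. *Annals of Mathematics*, 121:409–427, 1985.

[10] Y. T. Lee, R. Peng, and D. A. Spielman. Sparsified Cholesky solvers for SDD linear systems. arXiv:1506.08204, 2015.

[11] R. J. Lipton and R. E. Tarjan. A separator theorem for planar graphs. *SIAM Journal on Applied Mathematics*, 36:177–189, 1979.

[12] I. Matzkevich and B. Abramson. Deriving a minimal I-map of a belief network relative to a target ordering of its nodes. In *Proceedings of the Ninth Conference on Uncertainty in Artificial Intelligence*, 1993. arXiv:1303.1473.

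[13] J. von Neumann. Eine Spektraltheorie für allgemeine Operatoren eines unitären Raumes. *Mathematische Nachrichten*, 4:258–281, 1951.

[14] J. M. Peña. Finding consensus Bayesian network structures. *Journal of Artificial Intelligence Research*, 42:661–687, 2011. arXiv:1101.1715.

[15] F. Schäfer, M. Katzfuss, and H. Owhadi. Sparse Cholesky factorization by Kullback–Leibler minimization. *SIAM Journal on Scientific Computing*, 43:A2019–A2046, 2021.

[16] R. D. Shachter and C. R. Kenley. Gaussian influence diagrams. *Management Science*, 35:527–550, 1989.

[17] J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12:389–434, 2012.

[18] A. V. Vecchia. Estimation and model identification for continuous spatial processes. *Journal of the Royal Statistical Society B*, 50:297–312, 1988.
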